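\documentclass[a4paper, 11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.4cm]{geometry}
\usepackage{microtype}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hil}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\new}{\operatorname{new}}
\newcommand{\Bin}{\operatorname{Bin}}

\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title[Optimal guarantees for learning from few examples]{Optimal guarantees for learning from few examples with nonlinear feature maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how to teach a trained classifier a new class from $k$ examples, in the feature space framework of Sutton, Gorban and Tyukin.
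For classes of radius $\beta$ with centres at distance $D$, their guarantee can require of order $(\beta/D)^4$ examples.
We remove this requirement, using the same geometric quantities, by letting the examples vote.
The new guarantee is optimal among all algorithms as $\beta/D\to\infty$: the attainable probabilities $p_n$ of learning and $p_e$ of remembering are bounded exactly by the line $1-p_e=p_n\Lambda^k$, where $\Lambda$ is an explicit measure of quasi-orthogonality.
A construction from projective planes shows that the error can remain of size $(\Lambda/2\ee)^{k+1}$ even when the distribution of the old data is fully known.
\end{abstract}

\maketitle

\section{Introduction}

Large neural networks can often be taught a new class of objects from a handful of examples and without retraining.
In matching networks~\cite{Vinyals} and prototypical networks~\cite{Snell}, for instance, a nonlinear map sends the inputs to a feature space in which a very simple rule is fitted.
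The worst-case sample sizes of classical learning theory~\cite{AB} grow with the number of parameters, so an explanation has to be sought in the geometry of the mapped data.

One line of work finds it in the \emph{blessing of dimensionality}: random points in high dimensions tend to be nearly orthogonal and easy to separate~\cite{GT}.
This idea was applied to few-shot learning under density bounds in~\cite{TGAZ}, and Sutton, Gorban and Tyukin~\cite{SGT} extended it to arbitrary distributions and feature maps.
Their main theorem bounds the success of a linear classifier, built from the mean of $k$ examples, through the separation, localisation and quasi-orthogonality of the data.
It asks for this mean to be close \emph{in norm} to the centre of the new class.
For classes of radius $\beta$ with centres at distance $D$, this can take of order $(\beta/D)^4$ examples.
Moreover, the explicit form of the bound contains the failure term $k(k-1)q$, where $q$ is the probability that two examples are not quasi-orthogonal, so it eventually gets worse as examples are added.

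Subsequent work has left these difficulties in place.
Sutton, Zhou, Gorban and Tyukin~\cite{SZGT} bound the success probability of a related classifier between $\pi^k$ and $1-(1-\pi)^k$, for a pairwise separation probability $\pi$, and point out that these bounds drift apart as $k$ grows.
The separation theorems of~\cite{GGMT} concern isolating individual points, and not generalising to a class.
Moment bounds for nearest-mean classifiers are given in~\cite{GGH,LSG}.
For classes of equal variance, the bound of~\cite{LSG} contains a term of order $V^2/k$, where $V$ is the total variance divided by $D^2$, which again calls for $(\beta/D)^4$ examples.
Yet the calculations of Sorscher, Ganguli and Sompolinsky~\cite{SGS} for ellipsoidal models indicate that very wide classes can be learned from few examples if their dimension is high.

We therefore ask: what is the best guarantee that \emph{any} algorithm can extract from separation, localisation and quasi-orthogonality?
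The answer is easiest to state in terms of
\[
	\Lambda=\beta\omega/g.
\]
Here $\omega^2$ is the expected positive part of the inner product of two centred examples, and $g$, typically of order $D^2$, is the gap between the inner products of the two classes with the vector joining their centres.
If every example casts a vote and unanimity is required, then the old classes are forgotten with probability at most $\Lambda^k$, while the new class is missed with probability $O(k\Lambda D/\beta)$ for $\Lambda\le1$.
This is a case of Theorems~\ref{thm:vote} and~\ref{thm:halfspace}, which hold for all distributions and improve the lower bounds of~\cite[Theorem~1]{SGT} in the sense of Corollary~\ref{cor:compare}.

Theorems~\ref{thm:twosided} and~\ref{thm:exact} show that, as $\beta/D\to\infty$, no algorithm does better in the worst case, even by a constant factor.
They determine the attainable pairs of success probabilities for every $k$, and hence the number of examples needed.
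Theorem~\ref{thm:plane} gives a nearly matching obstruction when the old distribution is known, and Theorem~\ref{thm:many} finds the optimal error exponent for fixed $\beta/D$ and $\Lambda<\frac12$.
A change of classifier is necessary, since that of~\cite{SGT} turns out to need of order $\beta^2/g$ examples (Proposition~\ref{prop:mean}).

Several of the tools are classical.
Voting on similarities to individual examples is used by Balcan and Blum~\cite{BB}, and voting among group means is the median-of-means device~\cite{NY}.
Our random thresholds play the part of clipping in robust testing~\cite{Huber}.
Theorem~\ref{thm:halfspace} uses the positivity argument familiar from bounds on spherical codes~\cite{Rankin}, and resembles Katona's inequalities for two independent vectors~\cite{Katona}.
The converses use the standard method of nearly indistinguishable hypotheses~\cite{Tsybakov}.

Section~\ref{sec:problem} recalls the problem, and Section~\ref{sec:abstract} proves the general guarantees.
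Section~\ref{sec:limits} presents the geometric configurations that make them optimal.
Section~\ref{sec:maps} treats some common feature maps, and Section~\ref{sec:conclusion} lists open questions.
Notation is collected in Appendix~\ref{sec:notation}.

\section{The few-shot learning problem}\label{sec:problem}

We work in the setting of~\cite{SGT}.
A trained classifier $F:\Real^d\to\mathcal L$ handles inputs with distribution $P_Z$.
It is to be extended to a class with label $\ell_{\new}\notin\mathcal L$, whose inputs have distribution $P_X$.

\begin{problem}[Few-shot learning~\cite{SGT,TGAZ}]\label{prob}
	From independent examples $x_1,\dots,x_k\sim P_X$, construct $F_{\new}:\Real^d\to\mathcal L\cup\{\ell_{\new}\}$ such that
	\begin{equation}\label{eq:problem}
		P(F_{\new}(x)=\ell_{\new})\ge p_n
		\qquad\text{and}\qquad
		P(F_{\new}(z)=F(z))\ge p_e .
	\end{equation}
	The probabilities are taken over the examples, independent test inputs $x\sim P_X$ and $z\sim P_Z$, and any randomness in the algorithm.
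\end{problem}

Let $\phi$ be a measurable feature map from $\Real^d$ to a real separable Hilbert space $\Hil$.
Fix two distinct centres $c_X,c_Z\in\Hil$, which need not be the means.
The algorithm knows $c_Z$ but not $c_X$.
We write
\[
	X=\phi(x)-c_X,\qquad Z=\phi(z)-c_Z,\qquad v=c_X-c_Z,\qquad \Delta=\|v\|.
\]
Further, $Y$ is an independent copy of $X$, and $\bar X_m$ is the average of $m$ independent copies of $X$.

\section{Abstract theory of few-shot learning by voting}\label{sec:abstract}

Nothing is assumed about the distributions in this section.
The first five functions below are those of~\cite[Definition~1]{SGT}.

\begin{definition}[Probability functions]\label{def:functions}
	We use the following quantities.
	\begin{itemize}
		\item The projection function is $p(\delta)=P((X,Y)\le\delta)$.
		\item The localisation functions are $\lambda_X(r)=P(\|X\|\le r)$ and $\lambda_Z(r)=P(\|Z\|\le r)$.
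		\item The separation functions are $s_X(\eta)=P(-(X,v)\le\eta)$ and $s_Z(\xi)=P((Z,v)\le\xi)$.
		\item The \emph{overlap} $\omega\in[0,\infty]$ is given by $\omega^2=\E\{(X,Y)\}_+=\int_0^\infty(1-p(s))\,ds$.
		\item For $a,h\ge0$ and an independent $T$ uniform on $[0,1]$, the \emph{half-space function} is
		\[
			\Pi_m(a,h)=\sup_{\|u\|\le1}P\big((\bar X_m,u)\ge a+hT\big).
		\]
	\end{itemize}
\end{definition}

\subsection{Solution by a vote of linear classifiers}

To label an input $w$, we only need to locate $c_X$ along the single direction $\phi(w)-c_Z$.
One example may do this well even when it is very far from $c_X$ in norm, and separate examples do it independently.
This suggests a vote, with the following parameters.
\begin{itemize}
	\item $n,m$, with $k=nm$: there are $n$ voters, each using $m$ examples. Taking $n=1$ gives a linear classifier with the same normal as in~\cite{SGT}.
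	\item $j\in\{0,\dots,n-1\}$: the number of objections tolerated. When $m=1$, we call $j=0$ the \emph{unanimous vote} and $j=\lfloor(k-1)/2\rfloor$ the \emph{majority vote}.
	\item $\theta_0\le\theta_1$: the range from which the voters draw their thresholds. The algorithm is deterministic if $\theta_0=\theta_1$.
	\item $a,b,\beta$: an accuracy and two radii, which appear only in the analysis.
\end{itemize}
The function $\Pi_m$ in the result is estimated afterwards, in Theorem~\ref{thm:halfspace}.
We write $B_n(j,\pi)=P(\Bin(n,\pi)\le j)$.

\begin{thm}[Few-shot learning by voting]\label{thm:vote}
	Split the examples into $n$ groups of size $m$, with feature means $\mu_1,\dots,\mu_n$.
	Put $h=\theta_1-\theta_0$, and draw $T_1,\dots,T_n$ independently and uniformly from $[0,1]$.
	Say that voter $i$ \emph{objects} to $w$ if $(\phi(w)-c_Z,\mu_i-c_Z)<\theta_0+hT_i$, and let
	\[
		F_{\new}(w)=
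		\begin{cases}
			\ell_{\new}&\text{if at most $j$ voters object to $w$},\\
			F(w)&\text{otherwise}.
		\end{cases}
	\]
	For any $a\ge0$ and $b,\beta>0$, put $\eta=\Delta^2-\theta_1-a(b+\Delta)$ and $\xi=\theta_0-a\beta$. Then
	\begin{align}
		P(F_{\new}(x)=\ell_{\new})&\ge B_n\big(j,\Pi_m(a,\tfrac{h}{b+\Delta})\big)\,\{\lambda_X(b)+s_X(\eta)-1\}_+,\label{eq:new}\\
		P(F_{\new}(z)=F(z))&\ge B_n\big(n-j-1,\Pi_m(a,\tfrac h\beta)\big)\,\{\lambda_Z(\beta)+s_Z(\xi)-1\}_+.\label{eq:old}
	\end{align}
	If $\theta_1\le\Delta^2$ and $\theta_0<\Delta^2$, there is also a bound involving neither $\lambda_X$ nor $s_X$:
	\begin{equation}\label{eq:free}
		P(F_{\new}(x)=\ell_{\new})\ge1-\frac n{j+1}\cdot\frac{2\Delta\omega+\omega^2}{\Delta^2-\theta_0}.
	\end{equation}
	In particular, for any $\xi<\Delta^2$, the unanimous vote with $\theta_0=\xi$ and $\theta_1=\Delta^2$ solves Problem~\ref{prob} with
	\begin{equation}\label{eq:unanimous}
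		p_n=1-k\,\frac{2\Delta\omega+\omega^2}{\Delta^2-\xi},
		\qquad
		p_e=\Big\{1-\Big(\frac{\beta\omega}{\Delta^2-\xi}\Big)^k\Big\}_+\{\lambda_Z(\beta)+s_Z(\xi)-1\}_+ .
	\end{equation}
\end{thm}
\begin{proof}
	Given the test input, the voters are independent and identically distributed.
	Let $U=\phi(x)-c_Z=X+v$ and $R>0$, and condition on a value of $x$ for which
	\begin{equation}\label{eq:good}
		\|U\|\le R\qquad\text{and}\qquad(U,v)\ge\theta_1+aR.
	\end{equation}
	Voter $i$ objects when $(U,v)+(U,\mu_i-c_X)<\theta_1-h(1-T_i)$, which forces
	\[
		(\mu_i-c_X,-U/R)>a+(h/R)(1-T_i).
	\]
	This has probability at most $\Pi_m(a,h/R)$.
	Hence $x$ receives the new label with conditional probability at least $B_n(j,\Pi_m(a,h/R))$.
	For $R=b+\Delta$, condition~\eqref{eq:good} follows from $\|X\|\le b$ and $-(X,v)\le\eta$.
	These hold together with probability at least $\lambda_X(b)+s_X(\eta)-1$, which proves~\eqref{eq:new}.

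	Next, condition on a value of $z$ with $\|Z\|\le\beta$ and $(Z,v)\le\xi$.
	If voter $i$ does not object, then $(\mu_i-c_X,Z/\beta)\ge a+(h/\beta)T_i$, an event of probability at most $\Pi_m(a,h/\beta)$.
	The old label is kept when at most $n-j-1$ voters fail to object, and~\eqref{eq:old} follows.

	For~\eqref{eq:free}, consider
	\[
		V_i=\Delta^2-(U,\mu_i-c_Z)=-(X,v)-(\mu_i-c_X,v)-(X,\mu_i-c_X).
	\]
	By~\eqref{eq:moments} below and subadditivity of the positive part, $\E\{V_i\}_+\le2\Delta\omega+\omega^2$.
	Since $h\le\Delta^2-\theta_0$, an objection implies $V_i>(\Delta^2-\theta_0)(1-T_i)$.
	Its probability is therefore at most $\E\{V_i\}_+/(\Delta^2-\theta_0)$, and Markov's inequality for the number of objections gives~\eqref{eq:free}.

	Finally,~\eqref{eq:unanimous} follows from~\eqref{eq:free}, and from~\eqref{eq:old} with $a=0$, because $B_k(k-1,\pi)=1-\pi^k$ and $\Pi_1(0,h/\beta)\le\beta\omega/h$ by~\eqref{eq:moments}.
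\end{proof}

\subsection{Half-space probabilities in terms of quasi-orthogonality}

The function $p$ only describes projections onto a random direction taken from the data.
Nevertheless, it controls the projections onto \emph{every} direction, including those supplied by the old classes.

\begin{thm}[Quasi-orthogonality controls all half-spaces]\label{thm:halfspace}
	Let $a>0$, $h\ge0$, $r\in(0,\infty]$ and $-\infty<\delta<\min\{a^2,r^2\}$. Then
	\begin{equation}\label{eq:halfspace}
		\Pi_1(a,h)\le1-\lambda_X(r)+\Big(\frac1{a^2-\delta}\int_\delta^{r^2}(1-p(s))\,ds\Big)^{1/2}.
	\end{equation}
	Moreover, for all $\|u\|\le1$, $m\ge1$ and $h>0$,
	\begin{equation}\label{eq:moments}
		\E\{(X,u)\}_+\le\omega,\qquad\E\{-(X,Y)\}_+\le\omega^2,\qquad\Pi_m(0,h)\le\omega/h.
	\end{equation}
\end{thm}
\begin{proof}
	Let $r<\infty$, and let $A$ be a measurable subset of the ball $\{w\in\Hil:\|w\|\le r\}$.
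	Put $\pi=P(X\in A)$ and $m_A=\E[X\mathbf 1_A(X)]$.
	By independence,
	\begin{equation}\label{eq:positivity}
	\begin{split}
		\|m_A\|^2=\E[(X,Y)\mathbf 1_A(X)\mathbf 1_A(Y)]
		&\le\delta\pi^2+\E\big\{\min\{(X,Y),r^2\}-\delta\big\}_+\\
		&=\delta\pi^2+\int_\delta^{r^2}(1-p(s))\,ds.
	\end{split}
	\end{equation}
	If $A$ is the part of the ball where $(w,u)\ge a$, then $\|m_A\|\ge(m_A,u)\ge a\pi$.
	Thus $(a^2-\delta)\pi^2$ is at most the integral.
	Adding the mass outside the ball proves~\eqref{eq:halfspace}, and the case $r=\infty$ follows by taking a limit.

	Taking $a=\delta=0$ with the same choice of $A$ gives $(m_A,u)\le\omega$.
	Taking $A$ to be the whole ball, the first equality in~\eqref{eq:positivity} shows that $\E[\{-(X,Y)\}_+\mathbf 1_A(X)\mathbf 1_A(Y)]\le\omega^2$.
	Monotone convergence as $r\to\infty$ gives the first two claims in~\eqref{eq:moments}.
	The third holds because $P((\bar X_m,u)\ge hT)\le\E\{(\bar X_m,u)\}_+/h\le\omega/h$.
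\end{proof}

\subsection{Comparison with the estimates based on the empirical mean}

The classifier of~\cite{SGT} uses $\mu=\frac1k\sum_i\phi(x_i)$ and assigns the new label when
\begin{equation}\label{eq:meanrule}
	(\phi(w)-\mu,\mu-c_Z)\ge\theta.
\end{equation}
For $a,b,\beta,\gamma,\epsilon>0$, the values of $p_n$ and $p_e$ stated in~\cite[Theorem~1]{SGT} are
\begin{equation}\label{eq:SGT}
	P(\|\mu-c_X\|\le a)\{\lambda_X(b)+s_X(\eta_0)-1\}_+,
	\qquad
	P(\|\mu-c_X\|\le a)\{\lambda_Z(\beta)+s_Z(\xi_0)-1\}_+,
\end{equation}
where
\[
	\eta_0=-\theta-\frac{\Delta^2}{2\gamma}-\frac{\epsilon+\gamma+2}2a^2-\frac{b^2}{2\epsilon},
	\qquad
	\xi_0=\theta+\Big(1-\frac1\gamma\Big)\Delta^2-\frac{\epsilon+\gamma-2}2a^2-\frac{\beta^2}{2\epsilon}.
\]
In~\cite[Theorem~2]{SGT}, the common first factor is bounded below by $1-f$, where, for any $\delta\in\Real$,
\[
	f=k(1-\lambda_X(r))+k(k-1)(1-p(\delta)),\qquad r=\{ka^2-(k-1)\delta\}_+^{1/2}.
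\]

\begin{cor}[Improvement for every distribution]\label{cor:compare}
	Fix the parameters in~\eqref{eq:SGT}, and take $\theta_1=\theta+\Delta^2+a^2$ and $\theta_0=\theta_1-a\Delta$.
	Then the classifier of Theorem~\ref{thm:vote} attains both values in~\eqref{eq:SGT}, with the factor $P(\|\mu-c_X\|\le a)$ replaced
	\begin{enumerate}
		\item[(i)] for a single voter, by $\inf_{\|u\|\le1}P((\mu-c_X,u)\le a)$, which is never smaller;
		\item[(ii)] for the majority vote with $k\ge2$, by $1-\big(32f/(k-1)\big)^{k/4}$.
	\end{enumerate}
\end{cor}
\begin{proof}
	The inequality of arithmetic and geometric means gives
	\begin{equation}\label{eq:amgm}
		\eta_0\le-\theta-a^2-a(b+\Delta)=\eta,
		\qquad
		\xi_0\le\theta+\Delta^2+a^2-a\Delta-a\beta=\xi,
	\end{equation}
	so only the first factors in~\eqref{eq:new} and~\eqref{eq:old} need attention.
	For every $h'>0$ we have $\Pi_m(a,h')\le\sup_{\|u\|\le1}P((\bar X_m,u)>a)$, which proves (i).

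	For (ii), put $\pi=\Pi_1(a,h')$, $l=1-\lambda_X(r)$ and $q=1-p(\delta)$.
	If $\delta\ge a^2$, then $r\le a$ and $\pi\le l$.
	Otherwise $r^2-\delta=k(a^2-\delta)$, and~\eqref{eq:halfspace} gives $\pi\le l+\sqrt{kq}$.
	In both cases $\pi^2\le2l+2kq\le2f/(k-1)$.
	The majority errs only if at least $k/2$ voters do, and $P(\Bin(k,\pi)\ge k/2)\le2^k\pi^{k/2}=(16\pi^2)^{k/4}$.
\end{proof}

Thus, whenever the explicit estimate of~\cite{SGT} says anything at all, so that $f<1$, its failure term can be replaced by one that decays faster than exponentially in $k$.

Upper bounds on the success probabilities are also stated in~\cite[Theorem~1]{SGT}, but they cannot serve as a converse.
The first of them reads
\[
	1-\sup_{a,b,\gamma,\epsilon>0}P(\|\mu-c_X\|>a)\{1-\lambda_X(b)-s_X(\eta_0)\}_+ .
\]
If $X$ has no atoms, letting $a,b,\gamma\to0$ shows that this equals $0$ for every $\theta$, whereas the probability of learning tends to $1$ as $\theta\to-\infty$.
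The next section supplies valid converses.

\section{Geometric limits on few-shot learning}\label{sec:limits}

Fix $D>0$, $0\le\xi<D^2$ and $\beta\ge2D$, and put
\[
	g=D^2-\xi,\qquad\rho=(\beta^2-D^2)^{1/2},\qquad t=g/\rho.
\]
Our obstructions occur even for bounded classes which a hyperplane separates perfectly.

\begin{assume}\label{assume}
	We have $\Delta\ge D$ and, almost surely,
	\[
		\|X\|,\ \|X+v\|,\ \|Z\|\le\beta,\qquad(X+v,v)\ge D^2,\qquad(Z,v)\le\xi.
	\]
\end{assume}

In particular, $\lambda_X(\beta)=\lambda_Z(\beta)=s_X(\Delta^2-D^2)=s_Z(\xi)=1$.
We consider two ways of prescribing quasi-orthogonality.
The first bounds the integrated tail of $p$ by an arbitrary function.
The second bounds one value of $p$, which is the information used in~\cite{SGT}.

\begin{definition}[Classes of problems]
	Let $K:[0,\infty)\to(0,\infty)$ satisfy $\inf K>0$, and let $\delta\ge0$ and $q>0$.
	Among the triples $(P_X,P_Z,c_X)$ satisfying Assumption~\ref{assume},
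	\begin{itemize}
		\item $\C_K$ consists of those with $\int_s^\infty(1-p)\le K(s)$ for all $s\ge0$;
		\item $\C_{\delta,q}$ consists of those with $p(\delta)\ge1-q$.
	\end{itemize}
	A pair $(p_n,p_e)$ is \emph{attainable} on a class if, for every $d$, $\phi$, $c_Z$ and $F$, some possibly randomised algorithm satisfies~\eqref{eq:problem} for all members of the class.
\end{definition}

A constant function $K\equiv\bar\omega^2$ simply imposes $\omega\le\bar\omega$.
For $a>0$, we set
\[
	\Lambda_K(a)=\min\Big\{1,\ \inf_{0\le s<a^2}\Big(\frac{K(s)}{a^2-s}\Big)^{1/2}\Big\}.
\]

\subsection{The exact trade-off between learning and remembering}

\begin{thm}[Two-sided estimates]\label{thm:twosided}
	Let $k\ge1$.
	\begin{enumerate}
		\item[(i)] For $0<\sigma<g$, the unanimous vote with $\theta_0=\theta_1=D^2-\sigma$ attains on $\C_K$ the pair
		\[
			p_n=1-\frac k\sigma\big(2D\sqrt{K(0)}+K(0)\big),\qquad p_e=1-\Lambda_K\Big(\frac{g-\sigma}\beta\Big)^k.
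		\]
		\item[(ii)] Every pair in $[0,1]^2$ attainable on $\C_K$ satisfies $1-p_e\ge p_n\Lambda_K(g/\rho)^k$.
		\item[(iii)] Every pair in $[0,1]^2$ attainable on $\C_{\delta,q}$ satisfies
		\[
			1-p_e\ge p_n\min\{1,qN\}^{k/2}(1-k^2/N)
		\]
		for each integer $N>k^2$ with $N(t^2-\delta)\le\rho^2$.
	\end{enumerate}
\end{thm}
\begin{proof}
	Since $\theta_0\ge0$, the error term in~\eqref{eq:free} does not increase with $\Delta$, and $\omega^2\le K(0)$.
	This gives $p_n$ in (i).
	For $p_e$, apply~\eqref{eq:old} with $a=(g-\sigma)/\beta$ and~\eqref{eq:halfspace} with $r=\infty$.

	For the converses, we build problems in which an old input is indistinguishable from one more example of the new class.
	Let $\phi$ be the identity on $\Real^{M+1}$, with orthonormal basis $e_0,\dots,e_M$.
	Let $c_Z=0$, let $F$ be constant, and put
	\[
		y_i=De_0+\rho e_i,\qquad1\le i\le M,
	\]
	so that $\|y_i\|=\beta$.

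	\emph{The reference problem.}
	Let $c_X=De_0$, let $P_X$ be uniform on $y_1,\dots,y_M$, and let $z=(\xi/D)e_0$.
	Assumption~\ref{assume} holds, and $(X,Y)$ equals $\rho^2$ with probability $1/M$ and $0$ otherwise.
	For large $M$, this problem therefore belongs to $\C_K$ and to $\C_{\delta,q}$.

	\emph{The tilted problems.}
	Fix $\pi\in[0,1]$ and an integer $N>k^2$.
	For a set $S\subset\{1,\dots,M\}$ of size $N$ and an index $i\in\{1,\dots,M\}\setminus S$, let
	\[
		c_X=De_0+\frac\rho N\sum_{l\in S}e_l-te_i,\qquad z=y_i.
	\]
	Let $P_X$ give mass $\pi/N$ to each $y_l$ with $l\in S$, and mass $1-\pi$ to $c_X$.
	For $l,l'\in S$, we compute
	\begin{gather*}
		\Delta^2=D^2+\frac{\rho^2}N+t^2,\qquad(y_l,v)=D^2+\frac{\rho^2}N,\qquad(z,v)=D^2-\rho t=\xi,\\
		(y_l-c_X,y_{l'}-c_X)=t^2-\frac{\rho^2}N+\rho^2\mathbf 1_{l=l'}.
	\end{gather*}
	Since $N\ge2$ and $t^2\le D^2/3\le\rho^2/9$, both $\Delta$ and $\|y_l-c_X\|$ are at most $\beta$.
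	Hence Assumption~\ref{assume} holds.

	Under the condition in (iii), $(X,Y)$ can exceed $\delta$ only when the same $y_l$ is drawn twice, which has probability $\pi^2/N$.
	The tilted problems then lie in $\C_{\delta,q}$ for $\pi^2=\min\{1,qN\}$.
	Also, for every $s\ge0$,
	\[
		\int_s^\infty(1-p)=\E\{(X,Y)-s\}_+\le\pi^2\{t^2-s\}_++\rho^2/N.
	\]
	They therefore lie in $\C_K$ if $\pi^2=(1-\varepsilon)\Lambda_K(t)^2$ and $\rho^2/N\le\varepsilon\inf K$, where $0<\varepsilon<1$.

	\emph{Comparison.}
	Take an algorithm attaining $(p_n,p_e)$.
	Draw distinct indices $l_1,\dots,l_k,i$ uniformly from $\{1,\dots,M\}$, and let $\psi$ be the probability that the algorithm, trained on $y_{l_1},\dots,y_{l_k}$, gives $y_i$ the new label.
	In the reference problem, the $k+1$ indices are distinct except with probability at most $\binom{k+1}2/M$.
	Hence $\psi\ge p_n-\binom{k+1}2/M$.

	Now choose a tilted problem uniformly at random.
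	With probability at least $\pi^k(1-k^2/N)$, the examples are $k$ distinct points $y_l$.
	Given this event, symmetry shows that their indices, followed by $i$, form a uniformly random tuple of distinct indices.
	Averaging the guarantee over the tilted problems gives
	\[
		1-p_e\ge\pi^k(1-k^2/N)\,\psi.
	\]
	Letting $M\to\infty$ proves (iii).
	Letting $M\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$ proves (ii).
\end{proof}

The estimates meet when the classes are much wider than the distance between their centres.
We state this at the critical scale of quasi-orthogonality, at which the answer is nontrivial.

\begin{thm}[Exact solution for wide classes]\label{thm:exact}
	Fix $k$, $D$ and $\xi$, and let $\beta\to\infty$ in either of the following families.
	\begin{enumerate}
		\item[(a)] The classes $\C_K$ with $K(s)=\beta^{-2}K_0(\beta^2s)$ for a fixed $K_0$. Put $\Lambda=\Lambda_{K_0}(g)$. For $K\equiv\bar\omega^2$, this is $\min\{1,\beta\bar\omega/g\}$.
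		\item[(b)] The classes $\C_{\delta,q}$ with $\delta=\delta_0/\beta^2$ and $q=q_0/\beta^4$, for fixed $\delta_0\in[0,g^2)$ and $q_0>0$. Put $\Lambda=\min\{1,(q_0/(g^2-\delta_0))^{1/2}\}$.
	\end{enumerate}
	Let $p_n,p_e\in(0,1)$. For all sufficiently large $\beta$, the pair $(p_n,p_e)$ is
	\[
		\text{attainable if }\ 1-p_e>p_n\Lambda^k,
		\qquad\text{and not attainable if }\ 1-p_e<p_n\Lambda^k.
	\]
\end{thm}
\begin{proof}
	In case (a), $\Lambda_K(a/\beta)=\Lambda_{K_0}(a)$.
	The function
	\[
		\Lambda_{K_0}(a)^{-2}=\max\Big\{1,\ \sup_{s\ge0}\frac{a^2-s}{K_0(s)}\Big\}
	\]
	is Lipschitz in $a^2$, because $\inf K_0>0$, so $\Lambda_{K_0}$ is continuous.
	As $\beta/\rho\to1$, Theorem~\ref{thm:twosided}(ii) gives the negative assertion.
	With $\sigma=\beta^{-1/2}$, the pair in Theorem~\ref{thm:twosided}(i) tends to $(1,1-\Lambda^k)$.
	Choose $\alpha\in(p_n,1)$ with $\alpha\Lambda^k<1-p_e$.
	Using this vote with probability $\alpha$, and keeping $F$ otherwise, attains $(p_n,p_e)$ for large $\beta$.

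	In case (b), the bound $(X,Y)\le\beta^2$ places $\C_{\delta,q}$ inside the class from (a) with $K_0(s)=q_0+\{\delta_0-s\}_+$.
	Taking $s=\delta_0$ shows that $\Lambda_{K_0}(g)\le\Lambda$, which gives the positive assertion.
	For the negative one, apply Theorem~\ref{thm:twosided}(iii) with $N=\lfloor\rho^2/(t^2-\delta)\rfloor$.
	Then $N\to\infty$ and $qN\to q_0/(g^2-\delta_0)$.
\end{proof}

For $\Lambda<1$ and $p_n+p_e>1$, the critical number of examples is therefore
\begin{equation}\label{eq:kstar}
	k_*=\frac{\log\big(p_n/(1-p_e)\big)}{\log(1/\Lambda)}.
\end{equation}
In the limit, every $k>k_*$ suffices and no $k<k_*$ does.
When $\Lambda=1$, no fixed number of examples does better in the limit than guessing.

The reference problem also measures how far the empirical mean falls short of this.

\begin{prop}[The cost of the empirical mean]\label{prop:mean}
	Consider $\C_K$ with $K\equiv\bar\omega^2$, and put $\Lambda=\beta\bar\omega/g$.
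	\begin{enumerate}
		\item[(i)] On the reference problem, the two values in~\eqref{eq:SGT} are both positive only if $k\ge\rho^4/g^2$.
		\item[(ii)] With $\theta=-g/2$, both error probabilities of the rule~\eqref{eq:meanrule} are at most $12\Lambda+2\beta^2/(kg)$.
		\item[(iii)] If $k\le\rho^2/g$, then for every fixed $\theta$, one of its error probabilities has supremum $1$ over the class and over the dimension.
	\end{enumerate}
\end{prop}
\begin{proof}
	In the reference problem $\|\mu-c_X\|\ge\rho/\sqrt k$ surely.
	Positivity thus requires $a\ge\rho/\sqrt k$, $b\ge\rho$, $\eta_0\ge0$ and $\xi_0\ge D^2-g$.
	By~\eqref{eq:amgm}, $\eta_0+\xi_0\le D^2-ab$, so $ab\le g$ and (i) follows.

	Write $\bar X=\mu-c_X$, and note that $\Delta\le2\beta$ and $\omega\le\beta$.
	At $x$, the score in~\eqref{eq:meanrule} equals $(X-\bar X,v)+(X,\bar X)-\|\bar X\|^2$.
	By~\eqref{eq:moments} and $\E\|\bar X\|^2\le\omega^2+\beta^2/k$, its negative part has mean at most $6\beta\omega+\beta^2/k$.
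	At $z$, the score is at most $-g+(Z-2v,\bar X)$, and $\E\{(Z-2v,\bar X)\}_+\le5\beta\omega$.
	Markov's inequality gives (ii).

	If $\theta\le-g$, alter the reference problem so that $X=0$.
	Then $z$ has score $-g$ and is always misclassified.
	If $\theta>-g$, use the reference problem itself.
	With probability tending to $1$ as $M\to\infty$, the score of $x$ is $-\rho^2/k\le-g$, which proves (iii).
\end{proof}

\subsection{Full knowledge of the old distribution}

In the tilted problems, the old class is a single unknown point and the centres are not the means.
In practice old data are plentiful, so one might hope to do much better.
The next result limits that hope.
Its construction is suggested by Deza's theorem~\cite{Deza}, in which projective planes are the extremal families of sets that meet pairwise in one point without all sharing a point.

\begin{thm}[A known old distribution]\label{thm:plane}
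	Fix $k\ge1$ and $\Lambda\in(0,1]$.
	For each prime $Q$, put $d=Q^2+Q+1$, $\beta=\sqrt{Q+1}$ and $\xi=\beta^{-1/2}$, and let $\phi$ be the identity.
	There are a single distribution $P_Z$ and a finite family of distributions $P_X$ on $\Real^d$, with $c_Z$ and $c_X$ their means, such that, uniformly over the family as $Q\to\infty$,
	\[
		\lambda_X(\beta)=\lambda_Z(\beta)=s_X(0)=1,\qquad s_Z(\xi)\to1,\qquad\Delta\to1,\qquad\beta\omega\to\Lambda.
	\]
	The pair~\eqref{eq:unanimous} consequently tends to $(1,1-\Lambda^k)$.
	Every algorithm satisfying~\eqref{eq:problem} on the family, even one that knows $P_Z$, obeys
	\begin{equation}\label{eq:plane}
		\frac{1-p_n}{\Lambda^{k+1}}+\frac{1-p_e}{(\Lambda/2\ee)^k}\ge1-o(1).
	\end{equation}
	In particular, $\max\{1-p_n,1-p_e\}\ge(\Lambda/2\ee)^{k+1}$ for large $Q$.
\end{thm}
\begin{proof}
	Let $\nu=Q+1$.
	Let $P_Z$ be uniform on the set $\Omega$ of vectors in $\{-1,0,1\}^d$ with exactly $\nu$ nonzero entries, so that $c_Z=0$.
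	Identify the coordinates with the points of the projective plane of order $Q$.
	It has $d$ lines, each containing $\nu$ points; every point lies on $\nu$ lines, and distinct lines meet in exactly one point.
	For each signed permutation $G$ of the coordinates, let $P_X$ give mass $\Lambda/d$ to $G\mathbf 1_L$ for every line $L$, and mass $1-\Lambda$ to the mean of these vectors,
	\[
		v=c_X=\frac\nu d\,G(1,\dots,1).
	\]
	Then $(G\mathbf 1_L,v)=\Delta^2=\nu^2/d$, which exceeds $1$ and tends to $1$.
	Thus $(X,v)=0$.
	The vectors $G\mathbf 1_L-v$ have squared norm $\nu-\Delta^2$ and pairwise inner products $1-\Delta^2<0$, so
	\[
		\beta^2\omega^2=\Lambda^2\nu(\nu-\Delta^2)/d\to\Lambda^2.
	\]
	Finally, $\E(Z,v)^2=\Delta^4/\beta^2$, whence $1-s_Z(\xi)\le\Delta^4/\beta\to0$.

	Call a tuple of vectors in $\Omega$ \emph{generic} if any two of their supports share exactly one coordinate, the two vectors agree there, and no three supports share a coordinate.
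	A generic $(k+1)$-tuple has one shared coordinate for each pair and $\nu-k$ private coordinates for each member, and each of these coordinates carries a single sign.
	The signed permutations therefore act transitively on generic $(k+1)$-tuples.
	Draw such a tuple uniformly, and let $\psi$ be the probability that the algorithm, trained on its first $k$ members, gives the last one the new label.

	Now choose $G$ uniformly.
	The laws of $(x_1,\dots,x_k,x)$ and $(x_1,\dots,x_k,z)$ are both invariant under signed permutations.
	Conditioned on being generic, each is therefore uniform on the generic tuples.
	Independent uniform lines, $k+1$ in number, are distinct and have no three concurrent with probability $1-o(1)$.
	So the first tuple is generic with probability $(1-o(1))\Lambda^{k+1}$, and
	\[
		1-p_n\ge(1-o(1))\Lambda^{k+1}(1-\psi).
	\]
	Similarly, the examples alone are generic with probability $(1-o(1))\Lambda^k$.
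	Their supports then cover $u=k\nu-\binom k2$ coordinates.
	The point $z$ extends them to a generic tuple exactly when its support contains one private coordinate of each example, with the matching sign, and no other covered coordinate.
	This has probability
	\[
		2^{-k}(\nu-k+1)^k\frac{\binom{d-u}{\nu-k}}{\binom d\nu}
		=2^{-k}\cdot\frac{(\nu-k+1)^k\binom d{\nu-k}}{\binom d\nu}\cdot\prod_{i=0}^{\nu-k-1}\Big(1-\frac u{d-i}\Big).
	\]
	Since $\nu^2/d\to1$, the middle factor tends to $1$ and the product tends to $\ee^{-k}$.
	Hence
	\[
		1-p_e\ge(1-o(1))(\Lambda/2\ee)^k\,\psi.
	\]
	Eliminating $\psi$ gives~\eqref{eq:plane}.
	The last assertion follows from $\Lambda^{-k-1}+(2\ee/\Lambda)^k\le\frac14(2\ee/\Lambda)^{k+1}$.
\end{proof}

\subsection{The optimal error exponent}

Unanimity is optimal when $k$ is fixed and $\beta/D$ is large.
When the geometry is fixed and $k$ grows, the majority vote takes its place.

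\begin{thm}[Optimality of the majority vote]\label{thm:many}
	Let $K\equiv\bar\omega^2$, with $\Lambda=\beta\bar\omega/g<\frac12$.
	Let $\mathcal E_k$ be the infimum of $\max\{1-p_n,1-p_e\}$ over the pairs attainable on $\C_K$ with $k$ examples.
	Put $b_k=P(\Bin(k,\Lambda)\ge k/2)$ and $\varepsilon=\min\{\bar\omega^2/\beta^2,1/(k+1)\}$. Then
	\[
		\tfrac14\varepsilon b_k\le\mathcal E_k\le b_k,
		\qquad\text{and so}\qquad
		\lim_{k\to\infty}\mathcal E_k^{1/k}=2\sqrt{\Lambda(1-\Lambda)}.
	\]
\end{thm}
\begin{proof}
	Use the majority vote with $\theta_0=\xi$ and $\theta_1=D^2$.
	Condition~\eqref{eq:good} holds almost surely with $a=0$ and $R=\beta$.
	By the proof of Theorem~\ref{thm:vote}, given a test input from either class, the voters err independently with probability at most $\Pi_1(0,g/\beta)\le\Lambda$.
	This gives the upper bound.

	For the lower bound, let $\phi$ be the identity on $\Real^2$, let $c_Z=0$, and put
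	\[
		w_0=De_0+\frac\xi\beta e_1,\qquad w_1=De_0+\frac{D^2}\beta e_1,\qquad w_*=\beta e_1.
	\]
	In the first problem, $c_X=w_1$ and $z=0$, while $P_X$ gives mass $\varepsilon$ to $w_*$, mass $(1-\varepsilon)\Lambda$ to $w_0$, and the rest to $w_1$.
	In the second, $c_X=w_0$ and $z=w_*$, while $P_X$ gives mass $\Lambda$ to $w_1$ and the rest to $w_0$.
	Assumption~\ref{assume} holds in both, since $(w_*,w_1)=D^2$, $(w_*,w_0)=\xi$, and $D^2\le(w_i,w_l)\le\frac54D^2$ for $i,l\in\{0,1\}$.
	In the second problem, $\omega=\Lambda g/\beta=\bar\omega$.
	In the first, $(w_0-w_1,w_*-w_1)<0$, so $\omega^2\le(1-\varepsilon)^2\bar\omega^2+\varepsilon^2\beta^2\le\bar\omega^2$.

	Fix an algorithm attaining $(p_n,p_e)$.
	For $\mathbf w\in\{w_0,w_1\}^k$, let $\psi(\mathbf w)$ be the probability that it gives $w_*$ the new label when trained on $\mathbf w$.
	Let $Q_1$ and $Q_2$ be the product laws in which each entry equals $w_0$ with probability $\Lambda$ and $1-\Lambda$, respectively.
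	Since $(1-\varepsilon)^k\ge1/\ee$,
	\[
		1-p_n\ge\frac\varepsilon\ee\sum_{\mathbf w}Q_1(\mathbf w)(1-\psi(\mathbf w)),
		\qquad
		1-p_e\ge\sum_{\mathbf w}Q_2(\mathbf w)\psi(\mathbf w).
	\]
	We have $Q_2(\mathbf w)\ge Q_1(\mathbf w)$ whenever at least half of the entries equal $w_0$, so the two sums add up to at least $b_k$.
	Thus $(\ee/\varepsilon+1)\mathcal E_k\ge b_k$, which gives the lower bound.
	The limit follows from Stirling's formula, as $b_k$ is within a factor $k+1$ of $P(\Bin(k,\Lambda)=\lceil k/2\rceil)$.
\end{proof}

For wide classes, a fixed target accuracy and a sufficiently small fixed $\Lambda$, the three approaches compare as follows.
\begin{center}
	\begin{tabular}{l|c|l}
		Approach & Number of examples & Established in\\
		\hline
		The estimate~\eqref{eq:SGT} & at least of order $\beta^4/g^2$ & Proposition~\ref{prop:mean}(i)\\
		The classifier~\eqref{eq:meanrule} & of order $\beta^2/g$ & Proposition~\ref{prop:mean}(ii), (iii)\\
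		Voting, which is optimal & $k_*$ in~\eqref{eq:kstar} & Theorem~\ref{thm:exact}
	\end{tabular}
\end{center}
The demand on quasi-orthogonality is relaxed too.
Combined with the first row, the condition $k(k-1)q<1$ of~\cite{SGT} requires $q=O(g^4/\beta^8)$.
By Theorem~\ref{thm:exact}(b), the true threshold is $q\sim(g^2-\beta^2\delta)/\beta^4$.

\section{Estimates for common feature maps}\label{sec:maps}

The kernel experiments of~\cite{SGT} use data distributed uniformly in the unit ball.
In that setting, classical concentration of measure makes Theorem~\ref{thm:vote} explicit.

\begin{prop}[Lipschitz feature maps]
	Let $P_X$ be uniform on the unit ball of $\Real^d$, let $\phi$ be $L$-Lipschitz on this ball, and let $c_X=\E\phi(x)$. Then
	\[
		\Pi_m(a,h)\le\exp\big(-mda^2/(2L^2)\big).
	\]
\end{prop}
\begin{proof}
	A $1$-Lipschitz function $f$ of a uniform point on the unit sphere of $\Real^{d+2}$ satisfies $\E\exp(s(f-\E f))\le\exp(s^2/(2d))$ for all real $s$; see~\cite[Sections~2.3 and~5.1]{Ledoux}.
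	The first $d$ coordinates of this point are uniform in the unit ball.
	For $\|u\|\le1$, independence therefore gives $\E\exp(s(\bar X_m,u))\le\exp(s^2L^2/(2md))$.
	Markov's inequality with $s=mda/L^2$ completes the proof.
\end{proof}

For the Gaussian kernel $\exp(-\|x-y\|^2/(2\sigma))$, we have $\|\phi(x)-\phi(y)\|^2\le\|x-y\|^2/\sigma$, so $L=\sigma^{-1/2}$ is admissible.
For the polynomial kernel $(c^2+x\cdot y)^J$, the feature map is the $J$-th tensor power of the vector $(c,x)\in\Real^{d+1}$, and telescoping gives $L=J(1+c^2)^{(J-1)/2}$.
With a single voter, the accuracy $a$ may thus be taken of order $L/\sqrt{kd}$.
By contrast, the root mean square of the distance $\|\mu-c_X\|$ used in~\eqref{eq:SGT} is $(\E\|X\|^2/k)^{1/2}$, which gains nothing from the dimension.

\section{Conclusion}\label{sec:conclusion}

A class can be learned long before its centre can be estimated.
For wide classes, the worst-case difficulty is decided by the single number $\Lambda$: each further example multiplies the probability of forgetting by $\Lambda$, and no algorithm working from the same information achieves a smaller factor.

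Some questions remain open.
The trade-off is exact only as $\beta/D\to\infty$, and Theorem~\ref{thm:twosided} leaves a gap at finite ratios.
When the old distribution is known, we do not know whether the constant $2\ee$ in Theorem~\ref{thm:plane} can be removed.
Finally, our thresholds, like the one in~\cite{SGT}, are chosen using knowledge of the class separation, and it would be useful to select them from the examples without loss.

\begin{thebibliography}{99}

\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{BB} M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. In \emph{International Conference on Machine Learning}, 2006.

\bibitem{Deza} M. Deza. Solution d'un probl\`eme de Erd\H{o}s--Lov\'asz. \emph{J. Combin. Theory Ser. B}, 16:166--167, 1974.

\bibitem{GGH} T. Galanti, A. Gy\"orgy and M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532.

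\bibitem{GT} A. N. Gorban and I. Y. Tyukin. Stochastic separation theorems. \emph{Neural Networks}, 94:255--259, 2017.

\bibitem{GGMT} B. Grechuk, A. N. Gorban, E. Mirkes and I. Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

\bibitem{Huber} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 36:1753--1758, 1965.

\bibitem{Katona} G. O. H. Katona. Inequalities for the distribution of the length of random vector sums. \emph{Theory Probab. Appl.}, 22:450--464, 1978.

\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LSG} A. Luthra, Y. Salunkhe and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

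\bibitem{Rankin} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2:139--144, 1955.

\bibitem{Snell} J. Snell, K. Swersky and R. Zemel. Prototypical networks for few-shot learning. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{SGS} B. Sorscher, S. Ganguli and H. Sompolinsky. Neural representational geometry underlies few-shot concept learning. \emph{Proc. Natl. Acad. Sci. USA}, 119(43), 2022.

\bibitem{SGT} O. J. Sutton, A. N. Gorban and I. Y. Tyukin. Towards a mathematical understanding of learning from few examples with nonlinear feature maps. arXiv:2211.03607, 2022.

\bibitem{SZGT} O. J. Sutton, Q. Zhou, A. N. Gorban and I. Y. Tyukin. Relative intrinsic dimensionality is intrinsic to learning. arXiv:2311.07579, 2023.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

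\bibitem{TGAZ} I. Y. Tyukin, A. N. Gorban, M. H. Alkhudaydi and Q. Zhou. Demystification of few-shot and one-shot learning. arXiv:2104.12174, 2021.

\bibitem{Vinyals} O. Vinyals, C. Blundell, T. Lillicrap, K. Kavukcuoglu and D. Wierstra. Matching networks for one shot learning. In \emph{Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}

\appendix

\section{Notation}\label{sec:notation}
\begin{itemize}
	\item $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $\Hil$ or $\Real^d$;
	\item $\{s\}_+=\max\{s,0\}$, and $\mathbf 1_A$ is the indicator function, or indicator vector, of $A$;
	\item $\Bin(n,\pi)$ is a binomial random variable with $n$ trials and success probability $\pi$;
	\item $e_0,e_1,\dots$ are orthonormal vectors, while $\ee$ is the base of the natural logarithm;
	\item $\Lambda/2\ee$ stands for $\Lambda/(2\ee)$.
\end{itemize}

\end{document}
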